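\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\def\bbR{\mathbb{R}}
\def\bbH{\mathbb{H}}
\def\calL{\mathcal{L}}
\def\calP{\mathcal{P}}
\def\calS{\mathcal{S}}
\def\KL{\mathrm{KL}}
\def\Vor{\mathrm{Vor}}
\def\dd{\,\mathrm{d}}
\def\eps{\varepsilon}

\begin{document}

\title{On the quadratic complexity of Voronoi diagrams\\ on Student and light-tailed location-scale manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kullback-Leibler Voronoi diagram of $n$ Cauchy distributions is a hyperbolic Voronoi diagram, and therefore has linear size.
We show that linear size is lost under any change in the number of degrees of freedom.
For every Student family with $\nu\neq 1$ degrees of freedom, $0<\nu<\infty$, and every $\alpha$-divergence with $0\leq\alpha\leq 1$, we construct $n$ distributions whose Delaunay graph contains a complete bipartite graph with $\lfloor n^2/4\rfloor$ edges.
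This number is optimal within a factor of two.
The result covers the forward and reverse Kullback-Leibler divergences and the Hellinger distance.
For $0<\alpha<1$, we prove the same bound for all location-scale families that satisfy a smoothness condition and a tail condition, including the normal, logistic and Gumbel families.
For the Hellinger distance, the tail exponent of the Cauchy density is the exact threshold: every sufficiently regular family with a larger exponent has quadratic worst-case size, whereas each smaller exponent occurs in a family whose diagrams are hyperbolic.
\end{abstract}

\section{Introduction}

Let $p$ be a probability density on the real line.
Its {\em location-scale family} consists of the densities
\begin{equation}
p_P(x):=\frac1s\,p\left(\frac{x-l}{s}\right),\qquad P=(l,s)\in\bbH:=\bbR\times(0,\infty).
\end{equation}
Given a divergence $D$ and a set $\calP\subset\bbH$ of $n$ {\em sites}, the {\em Voronoi cell} of $P\in\calP$ is
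\begin{equation}
\Vor_D(P):=\left\{X\in\bbH\ :\ D[p_P:p_X]\leq D[p_Q:p_X]\ \mbox{ for all } Q\in\calP\right\}.
\end{equation}
The {\em Delaunay graph} records which pairs of cells share an edge.
When the cells are convex in some coordinate system, this graph is planar and has at most $3n-6$ edges ($n\geq3$).

Nielsen~\cite{Nielsen-2020} proved that on the Cauchy family the Fisher-Rao distance, the Kullback-Leibler (KL) divergence and the chi square divergence define one and the same hyperbolic Voronoi diagram.
Its cells are convex in the Klein model, and it can be built in $\Theta(n\log n)$ time~\cite{HVD-2010}.
He left open the case of the other $\alpha$-divergences.
Nielsen and Okamura~\cite[Theorems 1 and 3]{NO-2023} settled it: between Cauchy densities, every $f$-divergence with a smooth strictly convex generator is a strictly increasing function of the hyperbolic distance.

Much of the geometry used in~\cite{Nielsen-2020} is shared by all Student families.
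Their Fisher-Rao geometry is hyperbolic~\cite{Mitchell-1988}, and as $q$-Gaussians they carry a dually flat structure~\cite{Amari-2016}.
Moreover, the limit of infinitely many degrees of freedom is the normal family, whose two KL diagrams are Bregman Voronoi diagrams of linear size~\cite{BVD-2010}.
One might thus expect the linear bound to hold for all Student families, even if their bisectors have no simple equations.
We prove that it holds for none of them except the Cauchy family.

Earlier work on $\alpha$-divergence diagrams concerns positive arrays~\cite{Rep-2009} and the probability simplex~\cite{OMA-2010}, where the diagrams are affine in suitable coordinates, and exponential families, where they are skew Jensen-Bregman diagrams~\cite{JB-2011}.
Canas and Gortler~\cite{CG-2015} showed, under convexity and regularity assumptions, that a planar divergence diagram with connected cells has an embedded dual.
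We know of no earlier superlinear lower bound for the KL or Hellinger diagrams of a univariate location-scale family.
Our examples follow the layout of the quadratic example of Aurenhammer and Edelsbrunner~\cite{AE-1984} for multiplicatively weighted diagrams: half of the sites create thin strips, and the cell of each remaining site crosses all the strips.
Here the sites have no weights, and the task is to obtain this layout from a fixed divergence.

Our results are arranged as follows.
Section~\ref{sec:prelim} sets up the divergences and a criterion for a quadratic Delaunay graph.
Section~\ref{sec:light} proves the lower bound for smooth light-tailed families when $0<\alpha<1$ (Theorem~\ref{thm:light}), and shows that the tail exponent is sharp for the Hellinger distance (Proposition~\ref{prop:sharp}).
Section~\ref{sec:student} contains the main result (Theorem~\ref{thm:student}), which gives the worst-case order of the Delaunay graph for every Student family and every $\alpha\in[0,1]$.
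Section~\ref{sec:concl} gives a summary and lists what is left open.

\section{Divergences and Delaunay graphs on location-scale manifolds}\label{sec:prelim}

\subsection{The $\alpha$-divergences}

For $0<\alpha<1$, the {\em $\alpha$-divergence} is
\begin{equation}
I_\alpha[p:q]:=\frac{1}{\alpha(1-\alpha)}\left(1-\int p^\alpha q^{1-\alpha}\dd x\right).
\end{equation}
We set $I_1[p:q]:=D_\KL[p:q]=\int p\log(p/q)\dd x$ and $I_0[p:q]:=D_\KL[q:p]$.
Exchanging the arguments replaces $\alpha$ by $1-\alpha$, so the range $[0,1]$ contains the dual of each of its diagrams.
For $0<\alpha<1$, the R\'enyi divergence of order $\alpha$ has the same diagrams as $I_\alpha$.
The Hellinger and Bhattacharyya distances have the same diagrams as $I_{1/2}$.

We write $P=(l,s)$ for a site and $X=(\mu,\sigma)$ for a query point.
For $\alpha<1$ we use the notation
\begin{equation}
f_P:=\begin{cases}p_P^\alpha & \mbox{if } 0<\alpha<1,\\ \log p_P & \mbox{if }\alpha=0,\end{cases}
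\qquad\qquad f:=f_{(0,1)}.
\end{equation}
A {\em score} is a continuous function $T_P(X)$ which, for each fixed $X$, is a strictly decreasing function of $I_\alpha[p_P:p_X]$.
The nearest sites to $X$ are those of largest score.
We say that $P$ {\em beats} $Q$ at $X$ if $T_P(X)>T_Q(X)$.

\subsection{Complete bipartite Delaunay graphs}

Two sites $P,Q$ are {\em adjacent} in the Delaunay graph if some connected open set $V\subset\bbH$ meets no cell other than theirs, and contains both a point where $P$ beats $Q$ and a point where $Q$ beats $P$.
The common boundary of the two cells then separates $V$, so contacts at isolated points are not counted.
Different adjacent pairs give different Voronoi edges.

We call a family {\em quadratic} for $I_\alpha$ if, for every $m$, it has $2m$ sites whose Delaunay graph contains $K_{m,m}$.
Deleting a site preserves the adjacencies between the other sites.
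Hence, in a quadratic family, the largest Delaunay graph on $n$ sites has between $\lfloor n^2/4\rfloor$ and $n(n-1)/2$ edges, and listing the Voronoi edges takes $\Omega(n^2)$ time in the worst case.

\begin{Lemma}\label{lem:cross}
Consider sites $P_1,\ldots,P_m,Q_1,\ldots,Q_m$.
Suppose that for every $(i,j)$ there is a path in $\bbH$ along which $P_i$ beats all $P_k$ with $k\neq i$ and all $Q_k$ with $k\neq j$, and along which $T_{Q_j}-T_{P_i}$ takes both signs.
Then the sites are distinct, and every $P_i$ is adjacent to every $Q_j$.
\end{Lemma}

\begin{proof}
The set where $P_i$ beats these $2m-2$ sites is open.
Take for $V$ its component containing the path.
Any two of the sites have different scores somewhere, so they are distinct.
\end{proof}

\section{Voronoi diagrams of light-tailed location-scale families}\label{sec:light}

\subsection{Splitting one site into many}\label{sec:split}

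In this subsection, $p^{1-\alpha}$ is integrable, $f$ is of class $C^2$, and $(1+|x|)(|f'|+|f''|)$ is bounded.
We assume either that $0<\alpha<1$ and $f$ is bounded, or that $\alpha=0$ and $p$ is a Student density.
Let $g$ be the probability density proportional to $p^{1-\alpha}$. Then
\begin{equation}\label{eq:scorelocal}
T_P(\mu,\sigma):=\int f_P(\mu+\sigma z)\,g(z)\dd z
\end{equation}
is a score.
By dominated convergence, $T$ and $\nabla_PT$ are jointly continuous up to $\sigma=0$, and $T_P(\mu,0)=f_P(\mu)$.

Let $O:=(0,1)$.
Put $\phi:=\alpha f+xf'$ if $\alpha>0$, and $\phi:=1+xf'$ if $\alpha=0$.
At $P=O$ we have $\nabla_PT_P(X)=-(A(X),B(X))$, where
\begin{equation}
A(\mu,\sigma):=\int f'(\mu+\sigma z)g(z)\dd z,\qquad B(\mu,\sigma):=\int \phi(\mu+\sigma z)g(z)\dd z.
\end{equation}
These two functions and their $\mu$-derivatives are continuous on $\bbR^2$.
Assume that
\begin{equation}\label{eq:nondeg}
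\phi(0)>0,\qquad (f'/\phi)'(0)\neq0,
\end{equation}
and let $u_*:=f'(0)/\phi(0)$.
By the implicit function theorem, the equation $A=uB$ has a unique solution $\mu=\mu_u(\sigma)$ near $0$, for $u$ near $u_*$ and $\sigma$ in some interval $[0,\sigma_0]$.
This solution is continuous in $(u,\sigma)$, and $B>0$ along the arcs $\gamma_u(\sigma):=(\mu_u(\sigma),\sigma)$.
The arc $\gamma:=\gamma_{u_*}$ starts at $(0,0)$.
For a site $Q$, let
\begin{equation}
h_Q(\sigma):=T_Q(\gamma(\sigma))-T_O(\gamma(\sigma)),\qquad 0\leq\sigma\leq\sigma_0.
\end{equation}

\begin{Lemma}\label{lem:split}
Assume Eq.~\ref{eq:nondeg}.
Suppose that for every $\sigma'\in(0,\sigma_0]$ there is a site $Q$ such that $h_Q$ is negative at $0$, negative on $[\sigma',\sigma_0]$, and positive somewhere.
Then the family is quadratic for $I_\alpha$.
\end{Lemma}

\begin{proof}
Set $\sigma_1:=\sigma_0$.
Given $\sigma_j$, take the site $Q_j$ provided for $\sigma'=\sigma_j$, and choose $\sigma_{j+1}\in(0,\sigma_j)$ with $h_{Q_j}<0$ on $[0,\sigma_{j+1}]$.
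On $[\sigma_{j+1},\sigma_j]$, the function $h_{Q_j}$ takes both signs and $h_{Q_k}<0$ for all $k\neq j$.

For $j,k\leq m$, these are finitely many strict inequalities on compact sets.
They persist if $\gamma$ is replaced by $\gamma_u$ with $u$ close to $u_*$, and $O$ by a nearby site.
Fix distinct such values $u_1,\ldots,u_m$, and set $P_k:=O+\eta\,(-2u_k,u_k^2)$.
As $\eta\downarrow0$ we have, uniformly on $\gamma_{u_i}$,
\begin{equation}
T_{P_k}-T_O=\eta\,(2u_kA-u_k^2B)+o(\eta)=\eta B\left(u_i^2-(u_i-u_k)^2\right)+o(\eta).
\end{equation}
So for small $\eta$, the site $P_i$ beats every other $P_k$ on $\gamma_{u_i}$.
Lemma~\ref{lem:cross} applies to the paths $\gamma_{u_i}([\sigma_{j+1},\sigma_j])$.
\end{proof}

\subsection{A quadratic lower bound}

The next theorem assumes neither symmetry nor unimodality.

\begin{Theorem}\label{thm:light}
Let $0<\alpha<1$, and let $p$ be a density such that
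\begin{enumerate}
\item $f=p^\alpha$ is of class $C^2$ and $(1+|x|)(|f'|+|f''|)$ is bounded;
\item $p^\alpha$ and $p^{1-\alpha}$ are integrable, and $xf(x)\rightarrow0$ as $|x|\rightarrow\infty$.
\end{enumerate}
Then the location-scale family of $p$ is quadratic for $I_\alpha$.
In particular, the normal, logistic and Gumbel families are quadratic for every $\alpha\in(0,1)$.
\end{Theorem}

\begin{proof}
The function $1/p$ tends to infinity at both ends of each component of $\{p>0\}$, so it is not affine there.
Translating $p$ changes neither the family nor the hypotheses.
We may therefore assume that $p(0)>0$ and $(1/p)''(0)\neq0$.
The latter condition reads $\alpha f(0)f''(0)\neq(1+\alpha)f'(0)^2$, so Eq.~\ref{eq:nondeg} holds.
Decrease $\sigma_0$ so that $T_O>0$ on $\gamma([0,\sigma_0])$.

The density $g$ is bounded and continuous.
Fix $z_1\neq z_2$ with $g(z_1),g(z_2)>0$, let $c:=|z_1-z_2|/2$, and fix $N$ with $Ng(z_i)\|f\|_1>f(0)$ for $i=1,2$.
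For small $\eps>0$, define $Q=(l,s)$ by
\begin{equation}
l:=\mu_{u_*}(\eps)+\eps z_i,\qquad s^{1-\alpha}:=N\eps,
\end{equation}
where $i=i(\eps)$ is chosen so that $|l|\geq c\eps$.
Then $s/\eps\rightarrow0$ and $|l|/s\rightarrow\infty$ as $\eps\rightarrow0$.
We check the three conditions of Lemma~\ref{lem:split}.

First, a change of variable gives
\begin{equation}
T_Q(\gamma(\eps))=N\int f(y)\,g\left(z_i+\frac{s}{\eps}y\right)\dd y=Ng(z_i)\|f\|_1+o(1),
\end{equation}
while $T_O(\gamma(\eps))\rightarrow f(0)$.
Hence $h_Q(\eps)>0$ for small $\eps$.
Second,
\begin{equation}
T_Q(0,0)=s^{-\alpha}f(-l/s)\leq\frac{N}{c}\cdot\frac{|l|}{s}f(-l/s)\rightarrow0,
\end{equation}
so $h_Q(0)<0$.
Third, $T_Q(\mu,\sigma)\leq N\eps\|f\|_1\|g\|_\infty/\sigma'$ whenever $\sigma\geq\sigma'$, so $h_Q<0$ on $[\sigma',\sigma_0]$.
\end{proof}

\begin{Remark}
Four normal distributions already show a disconnected Hellinger cell.
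For the normal family,
\[
\int\sqrt{p_Pp_X}\dd x=\sqrt{\frac{2s\sigma}{s^2+\sigma^2}}\exp\left(-\frac{(l-\mu)^2}{4(s^2+\sigma^2)}\right).
\]
Take the sites $O$, $(\pm0.002,1)$ and $Q=(0.01,0.001)$.
The cell of $O$ lies in the strip $|\mu|\leq0.001$, and it contains $(0,\sigma)$ for $\sigma=1$ and for all small $\sigma$.
At height $\sigma=0.01$ in this strip, the integral exceeds $0.3$ for $Q$ and is below $0.15$ for $O$.
\end{Remark}

\subsection{The Cauchy tail is the threshold for the Hellinger distance}

For $\alpha=\frac12$, the second hypothesis of Theorem~\ref{thm:light} holds as soon as $p(x)=O(|x|^{-\nu-1})$ for some $\nu>1$.
No value $\nu\leq1$ would do:

\begin{Proposition}\label{prop:sharp}
Let $0<\nu\leq1$ and $\kappa:=(1-\nu)/2$.
The density
\begin{equation}
p(x)\propto\frac{\cosh^2(\kappa\operatorname{arcsinh}x)}{1+x^2}
\end{equation}
satisfies the first hypothesis of Theorem~\ref{thm:light} for $\alpha=\frac12$, and is asymptotic to a constant times $|x|^{-\nu-1}$.
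The Hellinger Voronoi diagrams of its family are hyperbolic Voronoi diagrams.
\end{Proposition}

\begin{proof}
The first two claims follow from the formula for $p$.
For the last one we use two classical integrals of the Bessel function $\mathsf{K}_\kappa$, valid for $|\kappa|<\frac12$~\cite[\S6.671 and \S6.672]{GR}:
\begin{align}
\int_0^\infty \mathsf{K}_\kappa(\xi)\cos(x\xi)\dd\xi&=\frac{\pi}{2\cos(\kappa\pi/2)}\,\frac{\cosh(\kappa\operatorname{arcsinh}x)}{\sqrt{1+x^2}},\\
\int_0^\infty \mathsf{K}_\kappa(s\xi)\mathsf{K}_\kappa(\sigma\xi)\cos(x\xi)\dd\xi&=\frac{\pi^2}{4\sqrt{s\sigma}\cos(\kappa\pi)}\,\mathsf{P}_{\kappa-1/2}\left(\frac{s^2+\sigma^2+x^2}{2s\sigma}\right).
\end{align}
Here $\mathsf{P}$ is the Legendre function, which equals $1$ at $1$.
By the first integral, the Fourier transform of $\sqrt p$ is proportional to $\mathsf{K}_\kappa(|\xi|)$.
The second integral and Plancherel's theorem then give
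\begin{equation}
\int\sqrt{p_Pp_X}\dd x=\mathsf{P}_{-\nu/2}(\cosh\rho(P,X)),
\end{equation}
where $\rho$ is the hyperbolic distance of the upper plane.
The function $y=\mathsf{P}_{-\nu/2}$ is positive on $[1,\infty)$ and satisfies $((x^2-1)y')'=-\frac\nu2(1-\frac\nu2)y<0$.
It is therefore strictly decreasing.
\end{proof}

\section{Student Voronoi diagrams and their Delaunay graphs}\label{sec:student}

The {\em Student family} $\calS_\nu$, for $0<\nu<\infty$, is the location-scale family of
\begin{equation}
p(x)=c_\nu(1+x^2)^{-\frac{\nu+1}{2}},\qquad\mbox{so that}\qquad p_P(x)=c_\nu s^\nu\left(s^2+(x-l)^2\right)^{-\frac{\nu+1}{2}}.
\end{equation}
Its members are the $q$-Gaussians with $q=\frac{\nu+3}{\nu+1}$.
The Cauchy family is $\calS_1$, and we write $\calS_\infty$ for the normal family.

\begin{Theorem}\label{thm:student}
Let $0<\nu\leq\infty$ and $0\leq\alpha\leq1$.
If $\nu=1$, or if $\nu=\infty$ and $\alpha\in\{0,1\}$, then all Delaunay graphs of $\calS_\nu$ for $I_\alpha$ are planar.
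In every other case, $\calS_\nu$ is quadratic for $I_\alpha$.
\end{Theorem}

The planar cases are known, since the cells are convex in the Klein model~\cite{Nielsen-2020,NO-2023} or in one of the two affine coordinate systems of the normal family~\cite{BVD-2010}.
Theorem~\ref{thm:light} covers $\nu=\infty$ with $0<\alpha<1$.
{\em From now on, $\nu$ is finite and $\nu\neq1$.}
Let
\begin{equation}
a:=\frac{\alpha(\nu+1)}{2},\qquad b:=\frac{(1-\alpha)(\nu+1)}{2},\qquad k_\sigma(x):=(\sigma^2+x^2)^{-b}.
\end{equation}
Thus $p_X^{1-\alpha}(x)$ is proportional to $k_\sigma(x-\mu)$.
We treat $b=0$ in \S\ref{sec:kl}, $b\geq1$ in \S\ref{sec:vertical}, and $0<b<1$ in \S\ref{sec:horizontal}.

Two elementary facts will be used.
First, let $Z$ have density $p$, and put $U(t):=E\log|t+Z|=\int p(x-t)\log|x|\dd x$.
This function is smooth and even, and
\begin{equation}\label{eq:U}
U(t)=\log t+O(1)\qquad (t\rightarrow\infty).
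\end{equation}
Indeed, for $t\geq1$ the difference $E\log|1+Z/t|$ is at most $E\log(1+|Z|)$, and at least $-\log2+t\,p(t/2)\int_{-1/2}^{1/2}\log|y|\dd y$.
Second, for $0<\alpha<1$ and fixed $\sigma>0$,
\begin{equation}\label{eq:weak}
\int p_Q^\alpha\,k_\sigma\dd x\rightarrow0\qquad\mbox{as } Q\rightarrow(0,0).
\end{equation}
Indeed, $p_Q^\alpha$ has norm $1$ in $L^{1/\alpha}$ and tends to $0$ almost everywhere, hence weakly, and $k_\sigma\in L^{1/(1-\alpha)}$.

\subsection{The forward Kullback-Leibler divergence}\label{sec:kl}

Let $\alpha=1$.
We shall see that sites of very small scale have cells close to half-disks centered on the boundary of $\bbH$.
A line can meet many disjoint half-disks of this kind provided that it is not vertical, so we look for strips that are not vertical.

Dropping from $-D_\KL[p_P:p_X]$ the terms that do not depend on $P$ gives the score
\begin{equation}
T_P(\mu,\sigma):=\log s-\frac{\nu+1}{2}\int p_P(\mu+x)\log(\sigma^2+x^2)\dd x.
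\end{equation}
This function and its $X$-gradient extend continuously to $\sigma=0$, jointly in $(P,X)$.
For $T$ and $\partial_\mu T$ this follows from dominated convergence, and $\partial_\sigma T$ is $-(\nu+1)\pi$ times the Poisson integral of $p_P$.
Hence, as $X\rightarrow(0,0)$ and locally uniformly in $P$,
\begin{equation}\label{eq:taylor}
T_P(X)=M(P)+\langle G(P),X\rangle+o(\|X\|),
\end{equation}
where
\begin{equation}
M(P)=-\nu\log s-(\nu+1)U(l/s),\qquad G(P)=(\nu+1)\left(\frac{U'(l/s)}{s},\,-\pi p_P(0)\right).
\end{equation}
The curve $M=0$ is parameterized by $P(t):=e^{-(\nu+1)U(t)/\nu}\,(t,1)$.
By Eq.~\ref{eq:U},
\begin{equation}
\log p_{P(t)}(0)=(\nu+1)\left(\frac1\nu-1\right)\log t+O(1)\qquad(t\rightarrow\infty).
\end{equation}
Since $\nu\neq1$, this is not constant.
So there is a $t_0$ at which $v:=\frac{\mathrm{d}}{\mathrm{d}t}G(P(t))$ has a second coordinate $v_2\neq0$.

\paragraph{The paths.}
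The line $\langle v,X\rangle=v_2$ has an equation $\sigma=1+\beta\mu$.
If $\beta l\geq0$, its nearest point to $(l,0)$ lies in $\bbH$, at distance $(1+\beta l)/\sqrt{1+\beta^2}$.
Fix $\theta$ with $|\beta|/\sqrt{1+\beta^2}<\theta<1$.
Choose $l_1,\ldots,l_m$ with $\beta l_j\geq0$, and with $|l_1|$ and all ratios $|l_{j+1}/l_j|$ large.
Then the closed disks $\Delta_j$ with centers $(l_j,0)$ and radii $r_j:=\theta|l_j|$ are disjoint, and their interiors meet the line in $\bbH$.

For each $j$, take a compact segment of the line in $\bbH$ that starts in the interior of $\Delta_j$, ends outside $\Delta_j$, and misses the other disks.
Small translations preserve these properties.
We thus obtain distinct numbers $u_1,\ldots,u_m$ near $v_2$, and segments $J_{ij}$ with the same properties on the lines $\langle v,X\rangle=u_i$.

\paragraph{The sites.}
For $\eta,\eps>0$, let
\begin{equation}
P_k:=\exp\left(\frac{\eps\eta u_k^2}{2\nu}\right)P(t_0+\eta u_k),\qquad Q_j:=\left(\eps l_j,\ (\eps r_j)^{\nu+1}\right).
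\end{equation}
Then $M(P_k)=-\eps\eta u_k^2/2$.
By Eq.~\ref{eq:taylor}, uniformly for $X\in J_{ij}$,
\begin{align}
\lim_{\eps\rightarrow0}\frac{T_{P_k}(\eps X)}{\eps}&=\langle G(P(t_0+\eta u_k)),X\rangle-\frac{\eta u_k^2}{2}\\
&=\langle G(P(t_0)),X\rangle+\frac\eta2\left(u_i^2-(u_i-u_k)^2\right)+O(\eta^2).
\end{align}
Fix a small $\eta$.
For all small $\eps$, the site $P_i$ then beats every other $P_k$ on $\eps J_{ij}$, and its score there tends to $0$.
On the other hand, uniformly for $X$ in compact subsets of $\bbH$,
\begin{align}
T_{Q_j}(\eps X)&=(\nu+1)\log r_j-\frac{\nu+1}{2}\,E\log\left(\sigma^2+(l_j-\mu+\eps^\nu r_j^{\nu+1}Z)^2\right)\\
&\rightarrow(\nu+1)\log\frac{r_j}{\|X-(l_j,0)\|}.
\end{align}
This limit is positive in the interior of $\Delta_j$ and negative outside $\Delta_j$.
Lemma~\ref{lem:cross} applies to the paths $\eps J_{ij}$, which proves Theorem~\ref{thm:student} for $\alpha=1$.

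\subsection{Vertical strips: the case $b\geq1$}\label{sec:vertical}

Here $\alpha<1$ and $\nu+1\geq2b\geq2$, so $\nu>1$.
We use the setting of \S\ref{sec:split}, with $g$ proportional to $k_1$.
Eq.~\ref{eq:nondeg} holds because $p(0)>0$, $f'(0)=0$ and $f''(0)<0$.
By symmetry $A(0,\sigma)=0$, so $\gamma(\sigma)=(0,\sigma)$.
Put $\psi(y):=|y|^{-2a}$ if $\alpha>0$, and $\psi(y):=-\log|y|$ if $\alpha=0$.

\begin{Lemma}\label{lem:bulge}
There is a $t>0$ such that $(\psi*g)(t)>\psi(t)$.
\end{Lemma}

\begin{proof}
If $2a\geq1$, the convolution equals $+\infty$.
Otherwise, let $\omega(t,z):=\psi(t+z)+\psi(t-z)-2\psi(t)$.
This function is locally integrable in $t$ and is $O(t^{-2a-2})$ at infinity.
By scaling, $\int_0^\infty|\omega(t,z)|\dd t=C|z|^{1-2a}$ with $C<\infty$.
If $\Psi$ denotes the odd primitive of $\psi$, then
\begin{equation}
\int_0^N\omega(t,z)\dd t=\Psi(N+z)+\Psi(N-z)-2\Psi(N)\rightarrow0\qquad(N\rightarrow\infty),
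\end{equation}
because $\Psi''$ tends to $0$.
Now $|z|^{1-2a}g(z)=O(|z|^{-\nu})$ at infinity, and $\nu>1$.
Since $g$ is even, Fubini's theorem gives $\int_0^\infty(\psi*g-\psi)\dd t=0$.
Near $t=0$ the integrand is negative, as $\psi*g$ is bounded there and $\psi\rightarrow+\infty$.
So it is positive somewhere else.
\end{proof}

Fix such a $t$.
For $0<\theta\leq1$ and $l>0$, let $Q=(l,s)$ with $s^\nu=\theta l^{\nu+1}$.
As $l\downarrow0$ we have $s/l\downarrow0$, and
\begin{equation}
p_Q\left(\frac{lz}{t}\right)=c_\nu\theta\left(\frac{s^2}{l^2}+\left(1-\frac zt\right)^2\right)^{-\frac{\nu+1}{2}}\ \uparrow\ c_\nu\theta\left|1-\frac zt\right|^{-\nu-1}.
\end{equation}
By monotone convergence in Eq.~\ref{eq:scorelocal},
\begin{equation}
\lim_{l\downarrow0}T_Q(0,l/t)=\begin{cases}(c_\nu\theta)^\alpha\,(\psi*g)(t)/\psi(t)&\mbox{if }\alpha>0,\\
\log(c_\nu\theta)+(\nu+1)\left((\psi*g)(t)-\psi(t)\right)&\mbox{if }\alpha=0.\end{cases}
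\end{equation}
By Lemma~\ref{lem:bulge}, we can fix $\theta<1$ so that this limit exceeds $f(0)=T_O(0,0)$.
Then $h_Q(l/t)>0$ for small $l$.
Moreover $h_Q(0)<0$, since $p_Q(0)\leq\theta c_\nu<p(0)$.

Finally, let $\sigma$ range over $[\sigma',\sigma_0]$.
If $\alpha>0$, then $T_Q(0,\sigma)\rightarrow0$ uniformly by Eq.~\ref{eq:weak}, whereas $T_O(0,\sigma)$ has a positive minimum.
If $\alpha=0$, then
\begin{equation}
T_Q(0,\sigma)\leq\log c_\nu+\nu\log s-(\nu+1)\left(\log\sigma+U(l/\sigma)\right)\rightarrow-\infty
\end{equation}
uniformly.
In both cases $h_Q<0$ on $[\sigma',\sigma_0]$ for small $l$.
Lemma~\ref{lem:split} now proves Theorem~\ref{thm:student} for $b\geq1$.

\subsection{Horizontal strips: the case $0<b<1$}\label{sec:horizontal}

This case contains all pairs with $\nu<1$ and $\alpha<1$.
By Proposition~\ref{prop:sharp}, it cannot be decided from the tail exponent alone.
Since $k_\sigma$ need not be integrable, we normalize it on $[-1,1]$ and use the score
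\begin{equation}
T_P(\mu,\sigma):=\tau(\sigma)\int f_P(\mu+x)k_\sigma(x)\dd x,\qquad \tau(\sigma):=\left(\int_{-1}^1k_\sigma(x)\dd x\right)^{-1}.
\end{equation}
The function $\tau$ is increasing, hence bounded on $(0,1]$.
Near the boundary, the score has a two-term expansion of the kind familiar from the extension problem for the fractional Laplacian~\cite{CS-2007}.
Its coefficients are
\begin{equation}
F(P):=f_P(0),\qquad R(P):=\int\left(f_P(x)-f_P(0)\mathbf{1}_{|x|<1}\right)|x|^{-2b}\dd x.
\end{equation}
The last integrand and its derivatives in $P$ are $O(|x|^{1-2b})$ near $0$ and $O(|x|^{-\nu-1}\log|x|)$ at infinity, locally uniformly in $P$.
So $R$ is smooth and may be differentiated under the integral sign.

\begin{Lemma}\label{lem:expand}
Uniformly for $P$ in a compact subset of $\bbH$, $|\mu|\leq1$ and $0<\sigma\leq1$,
\begin{equation}
T_P(\mu,\sigma)=F(P)+\tau(\sigma)R(P)+O(|\mu|+\sigma^2).
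\end{equation}
Moreover, $\tau'(\sigma)\rightarrow+\infty$ as $\sigma\rightarrow0$.
\end{Lemma}

\begin{proof}
We have $|f_P'(\mu+x)|\leq C/(1+|x|)$, so $\partial_\mu T$ is bounded and we may take $\mu=0$.
Let $e(x):=\frac12(f_P(x)+f_P(-x))-f_P(0)\mathbf{1}_{|x|<1}$. Then
\begin{equation}
T_P(0,\sigma)-F(P)-\tau(\sigma)R(P)=\tau(\sigma)\int e(x)\left(k_\sigma(x)-|x|^{-2b}\right)\dd x.
\end{equation}
Since $b<1$, we have $0\leq|x|^{-2b}-k_\sigma(x)\leq\sigma^2x^{-2}k_\sigma(x)$.
The function $e(x)/x^2$ is bounded on $[-1,1]$ and integrable outside this interval.
Hence the right-hand side is $O(\sigma^2)$.

Next, $\tau'=2b\sigma\tau^2\int_{-1}^1(\sigma^2+x^2)^{-b-1}\dd x\geq c\,(\tau/\sigma^b)^2$ for some $c>0$.
Finally, $\sigma^b/\tau=\int_{-1}^1\left(\frac{\sigma}{\sigma^2+x^2}\right)^b\dd x$ tends to $0$ by dominated convergence, with dominating function $|x|^{-b}$.
\end{proof}

Thus the score is nearly an affine function of $\tau(\sigma)$.
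The next lemma lets us choose its slope and its intercept independently, and this is where we use $\nu\neq1$.

\begin{Lemma}\label{lem:jac}
The Jacobian determinant of $(F,R):\bbH\rightarrow\bbR^2$ is not identically zero.
\end{Lemma}

\begin{proof}
Fix $x$, and view $w:=\log p_P(x)$ as a function of $(l,s)$.
With the Euclidean gradient and Laplacian, direct differentiation gives
\begin{equation}\label{eq:eikonal}
s^2\Delta w=-\nu,\qquad s^2\|\nabla w\|^2=\nu^2+\frac{(1-\nu^2)s^2}{s^2+(x-l)^2}=\nu+(\nu-1)s\,\partial_sw.
\end{equation}
Let $\calL:=s^2\Delta-\alpha(\nu-1)s\,\partial_s$ and $\lambda:=\alpha(1-\alpha)\nu$.
By Eq.~\ref{eq:eikonal}, $\calL f_P(x)=-\lambda f_P(x)$ if $\alpha>0$, and $\calL f_P(x)=-\nu$ if $\alpha=0$.
Therefore
\begin{equation}\label{eq:pde}
\begin{array}{lll}
\calL F=-\lambda F, & \calL R=-\lambda R & \mbox{if }\alpha>0,\\[2pt]
\calL F=-\nu, & \calL R=-\nu\int_{|x|>1}|x|^{-\nu-1}\dd x=-2\quad & \mbox{if }\alpha=0.
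\end{array}
\end{equation}

Let $t:=l/s$.
Since $p_P(0)=p(t)/s$, the pair $(F,t)$ maps $\bbH$ diffeomorphically onto the product of an interval with $\bbR$.
Suppose that the Jacobian vanishes identically.
Then $R=h(F)$ for a smooth function $h$, and
\begin{equation}
\calL R-h'(F)\,\calL F=h''(F)\,s^2\|\nabla F\|^2.
\end{equation}
By Eq.~\ref{eq:pde}, the left-hand side depends only on $F$.
By Eq.~\ref{eq:eikonal}, $s^2\|\nabla F\|^2$ is a positive function of $F$ times $\nu^2+(1-\nu^2)/(1+t^2)$.
As $\nu\neq1$, this last factor varies with $t$.
Hence $h''=0$, that is, $R=cF+d$ for constants $c$ and $d$.

Eq.~\ref{eq:pde} now forces $d=0$ if $\alpha>0$, and $c=2/\nu$ if $\alpha=0$.
In these two cases respectively, the function
\begin{equation}
\frac RF=\int\left(\left(\frac{p_P(x)}{p_P(0)}\right)^\alpha-\mathbf{1}_{|x|<1}\right)\frac{\mathrm{d}x}{|x|^{2b}}
\qquad\mbox{or}\qquad
R-\frac2\nu F=\int\log\frac{p_P(x)}{p_P(0)}\,\frac{\mathrm{d}x}{|x|^{2b}}
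\end{equation}
is constant on $\bbH$.
But for $l=0$ and $x\neq0$, the ratio $p_P(x)/p_P(0)=(1+x^2/s^2)^{-(\nu+1)/2}$ is strictly increasing in $s$.
This is a contradiction.
\end{proof}

We also need sites whose cells cross the strips and stay narrow.

\begin{Lemma}\label{lem:small}
Let $T_-\leq T_+$ be real numbers, with $T_->0$ if $\alpha>0$.
There is a $W>0$ such that, for every small $\eps$, some site $Q=(0,s)$ satisfies, for all $\sigma\in[\eps,2\eps]$,
\begin{equation}
T_Q(0,\sigma)>T_+\qquad\mbox{and}\qquad T_Q(\mu,\sigma)<T_-\ \mbox{ whenever }|\mu|\geq W\eps.
\end{equation}
\end{Lemma}

\begin{proof}
Let $\alpha>0$.
For $\sigma\in[\eps,2\eps]$, the kernels $\tau(\sigma)k_\sigma$ and $\tau(\eps)k_\eps$ are within a factor $4$ of each other.
So it suffices to obtain $T_Q(0,\eps)=5T_+$, and $T_Q(\mu,\eps)<T_-/4$ for $|\mu|\geq W\eps$.

By Eq.~\ref{eq:weak}, $T_{(0,s)}(0,\eps)\rightarrow0$ as $s\rightarrow0$.
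For $s=\eps$, this score is a positive constant times $\eps^{-\alpha}/\int_{|y|<1/\eps}k_1(y)\dd y$, which tends to infinity as $\eps\rightarrow0$ because $\alpha>\max(0,1-2b)$.
Hence, for small $\eps$, some $s\in(0,\eps)$ gives $T_Q(0,\eps)=5T_+$.
Put $\chi(y):=((s/\eps)^2+y^2)^{-a}$.
We have $\int\chi k_1\geq2^{-b}\int_{-1}^1\chi\geq2^{-a-b}$.
So for $|u|>1$,
\begin{equation}
\frac{T_Q(\eps u,\eps)}{T_Q(0,\eps)}=\frac{\int\chi(y)k_1(y-u)\dd y}{\int\chi(y)k_1(y)\dd y}
\leq\frac{2^b}{(|u|-1)^{2b}}+2^{a+b}\int_{|y|>1}|y|^{-2a}k_1(y-u)\dd y.
\end{equation}
The right-hand side does not depend on $\eps$.
It tends to $0$ as $|u|\rightarrow\infty$, since the last integral is the convolution of a function in $L^{1/\alpha}$ with a function in $L^{1/(1-\alpha)}$.
This provides $W$.

Let $\alpha=0$.
Then $T_Q(\mu,\sigma)$ equals $E\log p_Q(\mu+\sigma Z)$ times a factor that is at least $1$.
Define $s$ by $c_\nu s^\nu=N\eps^{\nu+1}$ for a constant $N$, so that $s\leq\eps$ for small $\eps$.
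For $r\in[1,2]$,
\begin{equation}
E\log p_Q(\eps u+\eps rZ)=\log N-\frac{\nu+1}{2}\,E\log\left((s/\eps)^2+(u+rZ)^2\right).
\end{equation}
At $u=0$ this is at least $\log N-\frac{\nu+1}{2}E\log(1+4Z^2)$, and we fix $N$ so that this bound exceeds $|T_+|$.
For every $u$ it is at most $\log N-(\nu+1)U(u/r)$.
By Eq.~\ref{eq:U}, this is less than $-|T_-|$ for $|u|\geq W$ if $W$ is large.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:student}]
By Lemma~\ref{lem:jac}, there is a compact set $\Omega\subset\bbH$ whose image under $(F,R)$ contains a neighborhood of some point $(F_*,R_*)$.
By Lemma~\ref{lem:expand}, the scores $T_P(\mu,\sigma)$ with $P\in\Omega$, $|\mu|\leq1$ and $\sigma\leq1$ lie in an interval $[T_-,T_+]$.
If $\alpha>0$ we can take $T_->0$, because $T_P(\mu,\sigma)\geq\min_{|x|\leq2}f_P(x)$.
Let $W$ be given by Lemma~\ref{lem:small}.

For small $\eps$, let $\sigma_i:=\eps(1+i/m)$ and $\tau_i:=\tau(\sigma_i)$ for $1\leq i\leq m$, where we may assume $m\geq2$.
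Let $\delta:=\min_i(\tau_{i+1}-\tau_i)$.
By Lemma~\ref{lem:expand}, $\delta/\eps\rightarrow\infty$ as $\eps\rightarrow0$.
Since $\tau$ is bounded, we can fix $\eta>0$, independently of $\eps$, such that there are sites $P_k\in\Omega$ with
\begin{equation}
R(P_k)=R_*+\eta k,\qquad F(P_k)=F_*-\eta\sum_{r=1}^{k-1}\frac{\tau_r+\tau_{r+1}}{2},\qquad 1\leq k\leq m.
\end{equation}
For $|\mu|\leq(2m+1)W\eps$, Lemma~\ref{lem:expand} gives
\begin{equation}
T_{P_{k+1}}(\mu,\sigma_i)-T_{P_k}(\mu,\sigma_i)=\eta\left(\tau_i-\frac{\tau_k+\tau_{k+1}}{2}\right)+O(\eps).
\end{equation}
The main term is at least $\eta\delta/2$ for $k<i$, and at most $-\eta\delta/2$ for $k\geq i$.
So for small $\eps$, the site $P_i$ beats every other $P_k$ at these points.

Take $s$ from Lemma~\ref{lem:small}, and define
\begin{equation}
Q_j:=(2jW\eps,\,s),\qquad J_{ij}:=[\,2jW\eps,\ (2j+1)W\eps\,]\times\{\sigma_i\}.
\end{equation}
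The score is invariant under a common horizontal translation of the site and the query point.
Therefore, on $J_{ij}$, every $Q_k$ with $k\neq j$ has a score below $T_-$.
The score of $Q_j$ is above $T_+$ at the left end and below $T_-$ at the right end, while that of $P_i$ stays in $[T_-,T_+]$.
Lemma~\ref{lem:cross} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
Family & Fisher-Rao & KL, forward or reverse & $I_\alpha$, $0<\alpha<1$\\ \hline
Cauchy ($\nu=1$) & $\Theta(n)$~\cite{Nielsen-2020} & $\Theta(n)$~\cite{Nielsen-2020} & $\Theta(n)$~\cite{NO-2023}\\
Student ($\nu\neq1$, $\nu<\infty$) & $\Theta(n)$~\cite{Mitchell-1988,HVD-2010} & $\Theta(n^2)$ (Theorem~\ref{thm:student}) & $\Theta(n^2)$ (Theorem~\ref{thm:student})\\
Normal ($\nu=\infty$) & $\Theta(n)$~\cite{Mitchell-1988,HVD-2010} & $\Theta(n)$~\cite{BVD-2010} & $\Theta(n^2)$ (Theorem~\ref{thm:light})\\ \hline
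\end{tabular}
\caption{Worst-case number of edges in the Delaunay graph of $n$ distributions.}\label{tab:summary}
\end{table}

We have determined how far the linear size of the Cauchy Voronoi diagrams extends among the Student families, for the $\alpha$-divergences with $0\leq\alpha\leq1$ (Table~\ref{tab:summary}).
For the KL divergence, the Cauchy family and the normal limit are two isolated linear cases.
For $0<\alpha<1$, only the Cauchy family remains.
In all other cases the Delaunay graph can be non-planar, and no algorithm can list the edges of every diagram in $o(n^2)$ time.
This happens even for the Hellinger distance, which is a Hilbertian metric.

Three questions remain.
Our theorems do not cover $\alpha\notin[0,1]$, and in particular the chi square divergence.
The bound $\Theta(n^2)$ counts adjacent pairs of cells; since two cells may share several edges, for the number of Voronoi edges we have proved only the lower bound.
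Finally, some of our sites approach the boundary of $\bbH$ as $n$ grows, and it would be useful to know the worst case for sites confined to a fixed compact set.

\end{document}
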